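\documentclass[10pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\vk}[1]{\boldsymbol{#1}}
\newcommand{\DUV}{\Delta_{\vk{S}}(\vk{u},\vk{v})}
\newcommand{\sij}{\sum_{1\le i<j\le n}}
\newcommand{\proofof}[1]{\medskip\noindent\textsc{Proof of #1.}\ }
\newcommand{\QED}{\hfill$\Box$}

\begin{document}

\begin{center}
{\bf\Large A Short Proof of Berman's Inequality\\[3pt]
under Bounded and Weibull-type Random Scaling}\\[8pt]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}: Hashorva and Weng extended Berman's inequality, at high
levels, to Gaussian vectors multiplied by random factors that are independent of
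them and are either bounded or of Weibull type. We give a short self-contained
proof of their two main theorems. A reflection reduces both to the tail of the
product of one factor and a Rayleigh variable. Convexity then bounds this tail
with no need to localise an integral. The proof halves all four constants and
uses only upper bounds on the tail of the factors. It also shows that the
estimates for a common factor hold for identically distributed factors with any
joint law.

\medskip
\noindent{\bf Key words}: Berman's inequality; Normal comparison; Random scaling;
Rayleigh distribution; Weibull-type tail.

\medskip
\noindent{\bf AMS Classification}: Primary 60G15; Secondary 60E15, 60G70

\section{Introduction}

Limit theorems for Gaussian extremes are usually proved by exchanging the given
covariance matrix for a more convenient one. Berman's inequality \cite{Berman}
bounds the error of this exchange. Like Slepian's lemma \cite{Slepian}, it comes
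from an identity of Plackett \cite{Plackett}; see \cite{Kratz,LLR} for its
history. Let $\vk X=(X_1,\ldots,X_n)$ and $\vk Y=(Y_1,\ldots,Y_n)$ be centered
Gaussian vectors with unit variances and possibly singular covariance matrices
$\Lambda_1=(\lambda^{(1)}_{ij})$ and $\Lambda_2=(\lambda^{(2)}_{ij})$. Put
\[
a_{ij}=\arcsin\lambda^{(1)}_{ij}-\arcsin\lambda^{(2)}_{ij},\qquad
A_{ij}=|a_{ij}|,\qquad
\rho_{ij}=\max\bigl(|\lambda^{(1)}_{ij}|,|\lambda^{(2)}_{ij}|\bigr).
\]
In the form due to Li and Shao \cite[Theorem 2.1]{LS}, the inequality states that
for all real $t_1,\ldots,t_n$
\begin{equation}\label{LS}
\PP(X_i\le t_i,\ i\le n)-\PP(Y_i\le t_i,\ i\le n)
\le\frac1{2\pi}\sij a_{ij}^+\exp\left(-\frac{t_i^2+t_j^2}{2(1+\rho_{ij})}\right),
\end{equation}
where $a^+=\max(a,0)$. Levels $t_i=\infty$ are covered by taking limits.

Throughout, $\vk S=(S_1,\ldots,S_n)$ is independent of $(\vk X,\vk Y)$, and each
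$S_i$ has the law of a given random variable $S\ge0$. For levels
$u_i,v_i\in(0,\infty]$, not all infinite, we set $w=\min_{i\le n}\min(u_i,v_i)$ and
\[
\DUV=\PP(-v_i<S_iX_i\le u_i,\ i\le n)-\PP(-v_i<S_iY_i\le u_i,\ i\le n).
\]
Hashorva and Weng \cite[Theorems 2.1 and 2.3]{HW} estimated $\DUV$ for large $w$,
when $S$ is bounded or of Weibull type and the $S_i$ are independent or all
equal. They condition on $\vk S$, quote a two-sided version of \eqref{LS} with
constant $2/\pi$, and analyse the resulting integrals. These are values of
\begin{equation}\label{M}
M(x):=\EE\exp\left(-\frac{x^2}{2S^2}\right)=\PP(SR>x)
=\int_0^\infty\PP(S>x/r)\,re^{-r^2/2}\,dr,\qquad x>0.
\end{equation}
Here $R$ is a Rayleigh variable independent of $S$, so that
$\PP(R>r)=e^{-r^2/2}$, and we use the convention $1/0=\infty$. The two equalities
follow by conditioning on $S$ and on $R$, respectively.

Most of the work in \cite{HW} concerns $M$. In the bounded case the integral is
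truncated, integrated by parts and rescaled. In the Weibull case it is truncated,
the law of $S$ is replaced by one with a density, and Laplace's approximation is
applied. These steps are justified by reference to the proof of
\cite[Theorem 2.1]{HWtail}, which needs a preliminary lower bound, a lemma on
changing the law, and two successive splittings of the range into three parts.
Alternatively, one can apply to $SR$ the product formula of Arendarczyk and
D\c{e}bicki \cite[Lemma 2.1]{AD}. Its proof also splits the range twice and then
invokes a saddle-point theorem, and the extension in \cite{DFH} relies on it. For
products with a bounded factor see \cite{HPT}.

We keep the conditioning step of \cite{HW} and replace the rest by three
observations.
\begin{itemize}
\item No separate two-sided inequality is needed. Applying \eqref{LS} to
$(\vk X,-\vk X)$ and $(\vk Y,-\vk Y)$ gives one, with constant $1/\pi$.
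\item For bounded $S$, the tangent to $s^{-2}$ at $s=1$ reduces $M$ to a moment
of the exponential law.
\item For Weibull-type $S$, the last integral in \eqref{M} involves only the tail
of $S$, and its exponent is strongly convex in $\ln r$. One Gaussian majorant
therefore covers the whole range of integration.
\end{itemize}
The devices themselves are familiar. Doubling a vector is the usual way to treat
absolute values. Rescaling followed by dominated convergence is a textbook route
to Laplace-type asymptotics such as Stirling's formula, and dominated convergence
is used for Weibull-like sums in \cite{AHLT}. The asymptotics of $M$ are known
from the papers above. Our contribution is the shorter argument and the stronger
statements it gives. Its only input beyond elementary integration is the unscaled
inequality \eqref{LS}, which \cite{HW} also uses and whose proof we recall at the
end.

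Section 2 states the theorems, Section 3 gives two brief applications, and
Section 4 contains the proofs.

\section{Main Results}

Each theorem contains two bounds. The first requires the following condition,
which holds in particular for independent factors.

\medskip
\noindent{\bf Condition I}. The variables $S_i$ and $S_j$ are independent
whenever $A_{ij}\ne0$.

\medskip
We begin with bounded scaling. Suppose that $0\le S\le1$ and that, for some
$c_A,\delta>0$ and $\tau\ge0$,
\begin{equation}\label{A}
\PP(S>1-t)\le c_At^\tau,\qquad 0<t\le\delta .
\end{equation}
The constants of \cite{HW} for this case are
\[
\K_A=\frac2\pi\,c_A^2\,\Gamma(\tau+1)^2,\qquad
\K_A^*=\frac{2^{1-\tau}}\pi\,c_A\,\Gamma(\tau+1).
\]

\begin{theorem}\label{thA}
Suppose that $0\le S\le 1$ and that \eqref{A} holds. For every $\epsilon>0$ there
is $w_0$, depending only on $\epsilon,c_A,\tau,\delta$, such that the following
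holds for $w\ge w_0$. Under Condition I,
\begin{equation}\label{A1}
|\DUV|\le\left(\tfrac12\K_A+\epsilon\right)w^{-4\tau}\sij A_{ij}(1+\rho_{ij})^{2\tau}
\exp\left(-\frac{w^2}{1+\rho_{ij}}\right).
\end{equation}
For any dependence among the $S_i$, and in particular for $\vk S=(S,\ldots,S)$,
\begin{equation}\label{A2}
|\DUV|\le\left(\tfrac12\K_A^*+\epsilon\right)w^{-2\tau}\sij A_{ij}(1+\rho_{ij})^{\tau}
\exp\left(-\frac{w^2}{1+\rho_{ij}}\right).
\end{equation}
\end{theorem}

We turn to Weibull-type scaling. Suppose that, for some $\alpha\in\R$ and
$c_B,L,p>0$,
\begin{equation}\label{B}
\PP(S>s)\le(1+o(1))\,c_Bs^\alpha e^{-Ls^p},\qquad s\to\infty .
\end{equation}
The constants of \cite{HW} are now
$T=\left(\frac1p+\frac12\right)(Lp)^{\frac2{p+2}}$ and
\[
\K_B=\frac{4c_B^2\,(Lp)^{\frac{2(1-\alpha)}{p+2}}}{p+2},\qquad
\K_B^*=\frac{2^{\frac{3+2p+\alpha}{p+2}}\,c_B\,(Lp)^{\frac{1-\alpha}{p+2}}}{\sqrt{\pi(p+2)}} .
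\]

\begin{theorem}\label{thB}
Suppose that \eqref{B} holds. For every $\epsilon>0$ there is $w_0$, depending
only on $\epsilon$, the law of $S$ and the constants in \eqref{B}, such that the
following holds for $w\ge w_0$. Under Condition I,
\begin{equation}\label{B1}
|\DUV|\le\left(\tfrac12\K_B+\epsilon\right)w^{\frac{4\alpha+2p}{p+2}}
\sum_{i<j}A_{ij}(1+\rho_{ij})^{-\frac{2\alpha+p}{p+2}}
\exp\left(-2T\Bigl(\frac{w^2}{1+\rho_{ij}}\Bigr)^{\frac p{p+2}}\right).
\end{equation}
For any dependence among the $S_i$, and in particular for $\vk S=(S,\ldots,S)$,
\begin{equation}\label{B2}
|\DUV|\le\left(\tfrac12\K_B^*+\epsilon\right)w^{\frac{2\alpha+p}{p+2}}
\sum_{i<j}A_{ij}(1+\rho_{ij})^{-\frac{2\alpha+p}{2(p+2)}}
\exp\left(-T\Bigl(\frac{2w^2}{1+\rho_{ij}}\Bigr)^{\frac p{p+2}}\right).
\end{equation}
\end{theorem}

\noindent{\bf Remarks}: a) Theorems 2.1 and 2.3 of \cite{HW} are these four bounds
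without the factors $\frac12$, for independent and for equal factors, and with
equality assumed in \eqref{B}. Note that $w_0$ does not depend on $n$, $\Lambda_1$
or $\Lambda_2$.

\noindent b) Corollaries 2.2 and 2.4 of \cite{HW} follow by taking $u_i=u$,
$v_i=\infty$ and $\Lambda_2$ the identity matrix. Indeed, then
$\rho_{ij}=|\lambda^{(1)}_{ij}|$ and $A_{ij}\le\frac\pi2|\lambda^{(1)}_{ij}|$,
while the powers of $1+\rho_{ij}\in[1,2]$ in front of the exponentials are bounded.

\section{Applications}

Our first application is a bound valid at every level. If $0\le S\le1$ and the
inequality in \eqref{A} holds for all $t>0$, we may let $\delta\to\infty$ in
\eqref{MA} below. Then \eqref{A1} (under Condition I) and \eqref{A2} hold with
$\epsilon=0$ for all $w>0$. For instance, independent factors uniform on $(0,1)$
have $c_A=\tau=1$, so that
\[
|\DUV|\le\frac1{\pi w^4}\sij A_{ij}(1+\rho_{ij})^2
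\exp\left(-\frac{w^2}{1+\rho_{ij}}\right),\qquad w>0 .
\]

Our second application concerns vector-valued observations. Partition the indices
into blocks. Let the indices of each block share one factor, and let the factors
of different blocks be independent. If $\Lambda_1$ and $\Lambda_2$ agree within
each block, then Condition I holds. Hence, under the respective tail assumptions,
the bounds \eqref{A1} and \eqref{B1} apply although the $S_i$ are dependent.
Blocks of size two give the comparison used for the bivariate arrays of
\cite[Theorem 3.2]{HW}. We do not revisit the limit theorems of
\cite[Section 3]{HW} themselves.

\section{Proofs}

\begin{lemma}\label{lem}
Let $x_{ij}=w/\sqrt{1+\rho_{ij}}$. Then
\[
|\DUV|\le\frac1\pi\sum_{i<j}A_{ij}M(x_{ij})^2\quad\text{under Condition I},
\qquad
|\DUV|\le\frac1\pi\sum_{i<j}A_{ij}M(\sqrt2\,x_{ij})\quad\text{in general}.
\]
\end{lemma}

\proofof{Lemma \ref{lem}}
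Condition on $\vk S$, and apply \eqref{LS} to the $2n$-dimensional vectors
$(\vk X,-\vk X)$ and $(\vk Y,-\vk Y)$. Use the level $u_i/S_i$ for coordinate $i$
and $v_i/S_i$ for coordinate $n+i$; both are at least $w/S_i$. Up to null sets,
the two events compared are those in $\DUV$.

The pair $(X_i,-X_i)$ contributes nothing, since $(Y_i,-Y_i)$ has the same
correlation. For $i<j$, the four pairs $(\pm X_i,\pm X_j)$ share the value
$\rho_{ij}$. Two of them have weight $a_{ij}^+$ and two have weight $(-a_{ij})^+$,
for a total of $2A_{ij}$. This total is unchanged if $\vk X$ and $\vk Y$ are
exchanged. Averaging over $\vk S$ therefore gives
\[
|\DUV|\le\frac1\pi\sum_{i<j}A_{ij}\,
\EE\left[e^{-x_{ij}^2/(2S_i^2)}\,e^{-x_{ij}^2/(2S_j^2)}\right].
\]
The expectation equals $M(x_{ij})^2$ if $S_i$ and $S_j$ are independent. By the
Cauchy--Schwarz inequality, it is always at most $M(\sqrt2\,x_{ij})$. \QED

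\medskip
Every argument of $M$ in the lemma is at least $w/\sqrt2$. An asymptotic upper
bound for $M$ thus applies to all terms at once, uniformly in $n$, $\Lambda_1$ and
$\Lambda_2$.

\proofof{Theorem \ref{thA}}
Let $\xi$ be a unit exponential variable independent of $S$. By convexity,
$s^{-2}\ge1+2(1-s)$. Since $S\le 1$, it follows that
\begin{equation}\label{MA}
e^{x^2/2}M(x)\le\EE\,e^{-x^2(1-S)}=\PP(S>1-\xi/x^2)
\le c_A\Gamma(\tau+1)\,x^{-2\tau}+e^{-\delta x^2}.
\end{equation}
In the last step we used \eqref{A} on the event $\{\xi\le\delta x^2\}$, together
with $\EE\,\xi^\tau=\Gamma(\tau+1)$. Hence
\[
M(x)\le(1+o(1))\,c_A\Gamma(\tau+1)\,x^{-2\tau}e^{-x^2/2},\qquad x\to\infty,
\]
and Lemma \ref{lem} gives \eqref{A1} and \eqref{A2}. \QED

\proofof{Theorem \ref{thB}}
Write $\PP(S>s)=q(s)e^{-Ls^p}$. The function $q$ is bounded on bounded sets, so
\eqref{B} gives a constant $C$ with $q(s)\le C\max(1,s)^\alpha$ for all $s>0$. Put
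\[
\sigma=\Bigl(\frac{x^2}{Lp}\Bigr)^{\frac1{p+2}},\qquad m=\frac x\sigma,\qquad
\psi(y)=\frac{e^{py}-1}{p}+\frac{e^{-2y}-1}{2}.
\]
Then $L\sigma^p=m^2/p$, and $\sigma,m\to\infty$ as $x\to\infty$. The substitution
$r=me^{-z/m}$ in \eqref{M} gives the identity
\begin{equation}\label{id}
M(x)=m\sigma^\alpha e^{-(\frac1p+\frac12)m^2}
\int_\R\frac{q(\sigma e^{z/m})}{\sigma^\alpha}\,e^{-2z/m-m^2\psi(z/m)}\,dz .
\end{equation}
We have $\psi(0)=\psi'(0)=0$. Moreover $\psi''(y)=pe^{py}+2e^{-2y}\ge\min(p,2)$
for all $y$, because one of the two exponents is non-negative. For $\sigma,m\ge1$,
the ratio $\max(1,\sigma e^{z/m})/\sigma$ lies between $e^{-|z|}$ and $e^{|z|}$.
The integrand in \eqref{id} is then bounded by the integrable function
\[
C\exp\left((|\alpha|+2)|z|-\min(p,2)\,z^2/2\right).
\]
For fixed $z$, by \eqref{B} and $\psi''(0)=p+2$, the upper limit of the integrand
as $x\to\infty$ is at most $c_Be^{-(p+2)z^2/2}$. By Fatou's lemma, the upper limit
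of the integral is at most $c_B\sqrt{2\pi/(p+2)}$. Expressing $m$ and $\sigma$
through $x$, we obtain
\[
M(x)\le(1+o(1))\,\kappa\,x^{\frac{2\alpha+p}{p+2}}
\exp\left(-Tx^{\frac{2p}{p+2}}\right),\qquad
\kappa=c_B\sqrt{\frac{2\pi}{p+2}}\,(Lp)^{\frac{1-\alpha}{p+2}} .
\]
Since $\kappa^2/\pi=\frac12\K_B$ and
$2^{\frac{2\alpha+p}{2(p+2)}}\kappa/\pi=\frac12\K_B^*$, Lemma \ref{lem} gives
\eqref{B1} and \eqref{B2}. \QED

\medskip
Both theorems are now proved. Since we applied \eqref{LS} to singular vectors, we
recall its classical proof, including that case.

\proofof{\eqref{LS}}
Suppose first that $\Lambda_1$ and $\Lambda_2$ are non-singular. For $h\in[0,1]$,
let $\vk Z$ be centered Gaussian with covariance matrix
$(r_{ij}(h))=h\Lambda_1+(1-h)\Lambda_2$. By Fourier inversion, its density $f$
satisfies Plackett's identity
$\partial f/\partial r_{ij}=\partial^2f/\partial z_i\partial z_j$ for $i<j$. Let
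$f_{ij}$ be the density of $(Z_i,Z_j)$. Integrating over
$\{\vk z\le\vk t\}$, we find
\begin{align*}
\frac{d}{dh}\PP(\vk Z\le\vk t)
&=\sum_{i<j}r_{ij}'\,f_{ij}(t_i,t_j)\,
\PP(Z_k\le t_k,\ k\ne i,j\mid Z_i=t_i,\ Z_j=t_j)\\
&\le\frac1{2\pi}\sum_{i<j}\frac{(r_{ij}')^+}{\sqrt{1-r_{ij}^2}}
\exp\left(-\frac{t_i^2+t_j^2}{2(1+\rho_{ij})}\right).
\end{align*}
Here we used $t_i^2-2r_{ij}t_it_j+t_j^2\ge(1-|r_{ij}|)(t_i^2+t_j^2)$ and
$|r_{ij}|\le\rho_{ij}$. As $r_{ij}'$ is constant, integration over $h$ gives
\eqref{LS}. In general, apply this to $(1-\eta)\Lambda_k+\eta I$, $k=1,2$, and let
$\eta\downarrow0$. Both sides converge, because distribution functions with
$N(0,1)$ marginals are continuous. \QED

\end{document}
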